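Claude

*Autonomous unpublished manuscript*

Technical Note

# Q-Learning Without Look-Up Tables: The Critical Discount of a Linear Representation

**Abstract.** Watkins and Dayan (1992) proved that Q-learning converges, whatever the order in which states and actions are sampled, if its values are held in a look-up table. This note extends their theorem to linear representations, without altering the usual update or prescribing the order of sampling.

We show that every finite set of feature vectors has a critical discount $\gamma_c>0$. Consider a finite process with these features and rewards of bounded variance, and square-summable learning rates whose sums diverge on a spanning set of features. If $\gamma<\gamma_c$, then with probability 1 Q-learning converges to the optimal action-values when they are representable, and otherwise comes asymptotically within a constant multiple of the best approximation error. If $\gamma\ge\gamma_c$, this fails for some process with the same features and a terminal state. The critical discount can be small. We show that it is computable for rational features and, in dimension at least three, list the feature sets for which it allows every $\gamma<1$.

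**Keywords.** Q-learning, linear function approximation, asynchronous dynamic programming, products of matrices

## 1. Introduction

The convergence theorem of Watkins and Dayan (1992) asks very little of the way an agent explores. There need be no behaviour policy and no limiting frequencies, and some actions may be tried incomparably more often than others. In exchange, it asks for a separate parameter for every state and action. Tsitsiklis (1994) and Jaakkola, Jordan and Singh (1994) generalized the theorem but kept the table. With linear representations, learning can diverge (Baird, 1995; Tsitsiklis & Van Roy, 1996).

Positive results for linear representations have mostly been obtained by restricting the sampling. Melo, Meyn and Ribeiro (2008) and Lim and Lee (2025) give sufficient conditions under a fixed sampling distribution. Ghosh and Bellemare (2020) study stable representations for policy evaluation in that setting, and Merke and Schoknecht (2004) characterize convergence for synchronous sweeps through a fixed set of transitions. Meyn (2024) and Liu, Xie and Zhang (2025) prove boundedness under particular exploration rules. Another approach restricts the approximator to be an averager (Gordon, 1995).

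The closest work is that of Lee and Lim (2026). They analyse Q-learning under a fixed sampling distribution, assuming that the averaged update matrices have joint spectral radius below one. Under arbitrary sampling there is no average to take. The matrix of a single episode fixes a hyperplane, so in dimension two or more the joint spectral radius is never below one.

This note finds the exact range of discounts for which a linear representation keeps the guarantee of Watkins and Dayan. Section 2 sets out the task and states the theorem and its converse. Section 3 explains the proof, and section 4 considers how to evaluate the critical discount. The remaining details are in the appendix.

## 2. The task for linear Q-learning

An agent controls a Markov process with finitely many states and actions. Action $a$ in state $x$ has mean reward $\mathcal R_x(a)$ and leads to $y$ with probability $P_{xy}[a]$. For a discount $0<\gamma\le1$, the optimal action-values satisfy

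$$Q^*(x,a)=\mathcal R_x(a)+\gamma\sum_yP_{xy}[a]\max_bQ^*(y,b).$$

If $\gamma=1$, we assume that this equation has a solution, and let $Q^*$ be any one.

Each pair has a feature vector $\phi(x,a)\in\mathbb R^d$. The agent holds weights $\theta_n$, starting from a given $\theta_0$, and sets $Q_n(x,a)=\phi(x,a)\cdot\theta_n$ and $V_n(y)=\max_bQ_n(y,b)$. In episode $n$:

- a state $x_n$, an action $a_n$ and a rate $0\le\alpha_n<1$ are chosen, with any dependence on earlier episodes;
- conditionally on everything so far, the next state $y_n$ has law $P_{x_n\,\cdot}[a_n]$, and the reward $r_n$ has mean $\mathcal R_{x_n}(a_n)$ and variance bounded by a constant;
- with $\phi_n=\phi(x_n,a_n)$, the weights become

$$\theta_n=\theta_{n-1}+\alpha_n\phi_n\,[\,r_n+\gamma V_{n-1}(y_n)-Q_{n-1}(x_n,a_n)\,].\tag{1}$$

A look-up table is the case in which the feature vectors form an orthonormal basis.

It is useful to record which features can follow which. A *pattern* is a finite set $E$ of pairs of vectors $e=(\phi,\psi)$, called *moves*, with two properties. The set $F$ of first members consists of nonzero vectors and spans $\mathbb R^d$,¹ and $(\phi,0)\in E$ for every $\phi\in F$. Let $\Psi(\phi)$ be the convex hull of $\{\psi:(\phi,\psi)\in E\}$. A learning problem *conforms* to $E$ if every pair that is ever tried has either $\phi(x,a)=0$, or $\phi(x,a)\in F$ and

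$$\sum_yP_{xy}[a]\,\phi(y,\pi(y))\in\Psi(\phi(x,a))\quad\text{for every deterministic policy }\pi.$$

Every process with features in $F\cup\{0\}$ conforms to the *complete pattern* $F\times(F\cup\{0\})$, which depends on the features alone. Knowledge of the transitions allows other patterns to be used.

Write $|\cdot|$ for Euclidean length and $\|\cdot\|$ for the associated matrix norm. Let $B$ be the greatest length of a vector appearing in $E$, put $\kappa=1/(4B^2)$, and define

$$T_e(\gamma)=I+\kappa(\gamma\psi-\phi)\phi^{\mathsf T},\qquad e=(\phi,\psi)\in E,\quad0\le\gamma\le2.$$

Call $\gamma$ *stable* if no finite product of these matrices has an eigenvalue of modulus greater than 1. The *critical discount* $\gamma_c$ is the supremum of the stable values.²

The conditions on the learning rates are

$$\sum_n\alpha_n^2<\infty,\qquad\Big\{\phi(x,a):\sum_{n:\,(x_n,a_n)=(x,a)}\alpha_n=\infty\Big\}\text{ spans }\mathbb R^d.\tag{2}$$

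### Theorem 1

*Every pattern has $\gamma_c>0$. If $\gamma<\gamma_c$, there is a constant $C$, depending only on $E$ and $\gamma$, with the following property. In any problem that conforms to $E$ and satisfies (2) with probability 1, and for any $\theta^\circ\in\mathbb R^d$,*

$$\limsup_{n\to\infty}|\theta_n-\theta^\circ|\le C\max_{x,a}|\phi(x,a)\cdot\theta^\circ-Q^*(x,a)|\quad\text{with probability 1.}$$

*In particular, if $Q^*$ is representable, then $Q_n(x,a)\to Q^*(x,a)$ for all $x,a$ with probability 1.*

### Theorem 2

*If $\gamma_c\le\gamma\le1$, there is a deterministic problem with one action and zero rewards, conforming to $E$ and satisfying (2), in which $Q_n$ does not tend to $Q^*=0$ for some $\theta_0$.*

*If $\gamma_c<\gamma\le1$, the problem can be chosen so that $Q_n$ is unbounded for all $\theta_0$ outside a proper subspace. For a complete pattern, this can be done while giving every state an infinite total learning rate.*

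For a table with its complete pattern, the matrices $T_e(1)$ do not increase the sum of the absolute values of the coordinates. So $\gamma_c\ge1$, and Theorem 1 contains the theorem of Watkins and Dayan. For other representations, (2) can hold even though most pairs are never tried.

## 3. The convergence proof

Watkins and Dayan analyse a table by replaying its episodes in reverse order, in their action-replay process. We use a signed version of that idea.

Suppose that episode $k$ has been assigned a successor vector $\psi_k\in\Psi(\phi_k)$. To examine the error in direction $p$ after $n$ episodes, start at level $n$ holding the vector $p_n=p$, and descend. At level $k$, place a *stake* $s_k$ on the episode, giving up $s_k\phi_k$ and receiving $\gamma s_k\psi_k$:

$$s_k=\alpha_k\,\phi_k\cdot p_k,\qquad p_{k-1}=p_k+s_k(\gamma\psi_k-\phi_k).\tag{3}$$

For a table, started from a coordinate vector, the entries of $p_k$ are discounted probabilities. Each stake loses a fraction $1-\gamma$ of its mass, which limits the total staked. For general features the stakes have both signs, and there is no evident mass to lose. The main task is to construct a substitute for it.

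### 3.1. Lemmas

Lemma A expresses the error through the replay, and Lemma B controls the replay. They are described here, and stated formally and proved in the appendix.

**Lemma A**

The error in direction $p$ at level $n$ equals the error in direction $p_m$ at an earlier level $m$, plus the intervening disturbances weighted by their stakes.

**Lemma B**

*B.1.* A sequence of moves can be cut into *rounds*, each ending as soon as its features span a given subspace. If sufficiently many rounds always contract, the total stake is bounded. The proof is by induction on dimension, and so needs no bound on the length of a round.

*B.2.* Rounds contract when $\gamma=0$.

*B.3.* Sufficiently many rounds contract whenever $\gamma$ is below a stable value $\gamma'$. This is the central step. A move at discount $\gamma$ is an average of moves at $\gamma'$ and at 0, as though a coin chose between them. At discount 0, a bounded number of moves account for nearly all of the contraction. With probability bounded away from zero, the coin chooses 0 for all of these.

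*B.4.* Consequently, for $\gamma<\gamma_c$ there is a norm that falls by at least the absolute size of each stake.

*B.5.* Suppose that $\gamma<\gamma_c$, that (2) holds, and that $\alpha_k\le\kappa$ for $k>m$. Then there is a constant $C_1=C_1(E,\gamma)$ such that, for every unit vector $p$,

$$\sum_{k=m+1}^n|s_k|\le C_1,\qquad|p_m|\le\omega_{m,n}\le C_1,\qquad\text{where }\omega_{m,n}\to0\text{ as }n\to\infty.\tag{4}$$

### 3.2. The theorem

That $\gamma_c>0$ is part of B.4. Now let $\gamma<\gamma_c$, and put

$$\Delta_n=\theta_n-\theta^\circ,\qquad V^\circ(y)=\max_b\phi(y,b)\cdot\theta^\circ,\qquad\epsilon=\max_{x,a}|\phi(x,a)\cdot\theta^\circ-Q^*(x,a)|.$$

We first linearize the maximum, as in Lee and Lim (2026). If $\pi^\circ$ is greedy for $\theta^\circ$ and $\pi$ is greedy for $\theta_{n-1}$, then

$$\phi(y,\pi^\circ(y))\cdot\Delta_{n-1}\le V_{n-1}(y)-V^\circ(y)\le\phi(y,\pi(y))\cdot\Delta_{n-1}.$$

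Average over $y$. Since $\Psi(\phi_n)$ is convex, it contains a vector $\psi_n$ with

$$\sum_yP_{x_ny}[a_n]\,(V_{n-1}(y)-V^\circ(y))=\psi_n\cdot\Delta_{n-1}.$$

(If $\phi_n=0$, the episode has no effect, and we take $\psi_n=0$.) Equation 1 becomes

$$\Delta_n=\Delta_{n-1}+\alpha_n\phi_n\,[\,(\gamma\psi_n-\phi_n)\cdot\Delta_{n-1}+b_n+\xi_n\,].$$

Here $b_n=\mathcal R_{x_n}(a_n)+\gamma\sum_yP_{x_ny}[a_n]V^\circ(y)-\phi_n\cdot\theta^\circ$, so $|b_n|\le2\epsilon$ by the equation for $Q^*$. The noise $\xi_n$ is $r_n+\gamma V_{n-1}(y_n)$ less its conditional mean.

Following Tsitsiklis (1994), we scale the noise by the running maximum $G_n=1+\max_{k\le n}|\Delta_k|$. The conditional variance of $\xi_n/G_{n-1}$ is bounded. The vectors $\zeta_n=\alpha_n\phi_n\xi_n/G_{n-1}$ are therefore square-integrable martingale differences with summable conditional variances, and $\sum\zeta_n$ converges with probability 1 (Williams, 1991, section 12.13). Fix an outcome on which it converges and (2) holds. Then

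$$\eta_m=\sup_{m\le j<n}\Big|\sum_{k=j+1}^n\zeta_k\Big|\to0\quad\text{as }m\to\infty.$$

Take $m$ so large that $\alpha_k\le\kappa$ for $k>m$, and for $n\ge m$ let $z_n=\sum_{k=m+1}^n\alpha_k\phi_k\xi_k$. Summation by parts gives

$$z_n=G_m\sum_{k=m+1}^n\zeta_k+\sum_{j=m+1}^{n-1}(G_j-G_{j-1})\sum_{k=j+1}^n\zeta_k.$$

As $G$ is nondecreasing, $|z_n|\le\eta_mG_n$.

The sequence $\Delta_n-z_n$ satisfies the recursion of Lemma A, with disturbances $u_k=b_k+(\gamma\psi_k-\phi_k)\cdot z_{k-1}$. For $m<k\le n$, these satisfy $|u_k|\le2\epsilon+2B\eta_mG_n$. Lemma A and (4) now give

$$|\Delta_n|\le\omega_{m,n}|\Delta_m|+2C_1\epsilon+(2BC_1+1)\eta_mG_n.\tag{5}$$

Choose $m$ with $(2BC_1+1)\eta_m\le1/2$. Applying (5) at all levels from $m+1$ to $n$ yields

$$G_n\le G_m+C_1|\Delta_m|+2C_1\epsilon+G_n/2,$$

so $G_n$ is bounded. Letting $n\to\infty$ in (5), and then $m\to\infty$, leaves $\limsup|\Delta_n|\le2C_1\epsilon$. This proves Theorem 1.

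Theorem 2 runs in the opposite direction, turning a replay that does not die away into a sequence of episodes. Its proof is in the appendix.

## 4. Discussions and conclusions

To use the theorems, one needs to know something about $\gamma_c$. A product with an eigenvalue outside the unit disc gives an upper bound, and a norm that no $T_e(\gamma)$ increases gives a lower bound. For the complete pattern on the scalar features $\{1,2\}$, those of Tsitsiklis and Van Roy's (1996) counterexample, the definition gives $\gamma_c=1/2$ directly. Two larger families are also easy to treat.

The first consists of finite-horizon problems with separate weights for each stage. Here $\mathbb R^d$ is an orthogonal sum of one subspace per stage. In every move, $\phi$ lies in one of these and $\psi$ lies in the sum of the later ones. The matrices $T_e$ are then simultaneously block triangular, with diagonal blocks of norm at most 1, so every $\gamma$ is stable. Theorem 1 therefore applies with arbitrary features within each stage, even without discounting.

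The second consists of unit features with small overlap, meaning that $\sum_{\chi\in F\setminus\{\phi\}}|\phi\cdot\chi|\le\beta<1$ for all $\phi\in F$. A move of the complete pattern adds $s(\gamma\psi-\phi)$ to $p$, where $s=\kappa\,\phi\cdot p$. Subtracting $s\phi$ lowers the norm $\sum_{\chi\in F}|\chi\cdot p|$ by at least $(1-\beta)|s|$, and adding $\gamma s\psi$ raises it by at most $\gamma(1+\beta)|s|$. Hence $\gamma_c\ge(1-\beta)/(1+\beta)$. Achiam, Knight and Abbeel (2019) give a related condition for the averaged update.

The appendix proves two more general results. The first identifies the representations that, like tables, are safe for every process and every $\gamma<1$.

### Theorem 3

*Let $d\ge3$. The complete pattern on $F$ has $\gamma_c\ge1$ if and only if one of the following holds.*

*(a) Any two distinct members of $F$ are orthogonal or sum to zero.*

*(b) All pairs of distinct members have the same inner product $c$, the numbers $\delta_\phi=|\phi|^2-c$ are positive, and*

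$$c\sum_{\psi\in F\setminus\{\phi\}}\delta_\phi/\delta_\psi\le|\phi|^2\quad\text{for all }\phi\in F.$$

For example, add to a table of $N\ge3$ cells one shared weight with constant input $b$. Then $c=b^2$ and $\delta_\phi=1$, so the full guarantee survives exactly when $(N-2)b^2\le1$.

### Theorem 4

*There is an algorithm that, given a pattern with rational coordinates, computes $\gamma_c$ to any prescribed accuracy.*

We make no claim that this algorithm is efficient. Note also that Theorem 2 concerns the worst problem conforming to a pattern, in which several states may share a feature vector. A particular process, or a fixed sampling distribution, may tolerate a larger discount, so the results for fixed distributions cited in section 1 are not subsumed. Finally, for tables Theorem 1 recovers known results, and we have not treated the delayed information allowed by Tsitsiklis (1994).

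The guarantee under arbitrary sampling is thus not peculiar to look-up tables. Every finite linear representation has it below a positive critical discount, and loses it from that discount upwards.

## Notes

1. If the features do not span, work in the subspace that they do span. Equation 1 neither changes nor uses the remaining component of the weights.
2. The upper limit 2 is only a convenience, which lets the condition $\gamma<\gamma_c$ cover $\gamma=1$. Values above 1 occur only in the matrices.

## Appendix

### Words, flats and rounds

A *word* is a finite sequence $w=(e_1,\dots,e_n)$ of moves $e_k=(\phi_k,\psi_k)$, listed in the order of replay. Its *rank* is the dimension of the span of the $\phi_k$. Put $T_w=T_{e_n}\cdots T_{e_1}$, the empty product being $I$. Given $q_0$, define

$$q_k=T_{e_k}q_{k-1},\qquad\sigma(w,q_0)=\sum_{k=1}^n|\phi_k\cdot q_{k-1}|^{1/2}.$$

A *flat* is a nonzero subspace $S$ spanned by members of $F$. There are finitely many flats. Let $\Pi_S$ be the orthogonal projection onto $S$.

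An *$S$-word* is one with all $\phi_k\in S$. For such a word, $T_w$ fixes $S^\perp$ pointwise. The operator $T_w^S=\Pi_ST_w|_S$ therefore satisfies $\Pi_ST_w=T_w^S\Pi_S$. It is multiplicative in $w$, and its eigenvalues are among those of $T_w$. Also $\sigma(w,q_0)=\sigma(w,\Pi_Sq_0)$.

A *round* for $S$ is an $S$-word whose $\phi_k$ span $S$, and which has no proper initial segment with that property. Every $S$-word splits uniquely into rounds followed by a remainder of smaller rank.

For a given $\gamma$, consider these two properties.

- $(H_r)$: There is a constant $C$ with $\sigma(w,q_0)\le C|q_0|^{1/2}$ for all $q_0$ and all words of rank at most $r$.
- $(K_S)$: There is an integer $L$ with $\|T_w^S\|\le1/2$ whenever $w$ consists of $L$ rounds for $S$.

Property $(H_0)$ is trivial.

### Lemma A: The replay reproduces the error

*Suppose that $v_k=v_{k-1}+\alpha_k\phi_k[(\gamma\psi_k-\phi_k)\cdot v_{k-1}+u_k]$ for $m<k\le n$, and define $p_k$ and $s_k$ by (3). Then*

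$$p\cdot v_n=p_m\cdot v_m+\sum_{k=m+1}^ns_ku_k.$$

**Proof**

We have $p_k\cdot v_k=p_k\cdot v_{k-1}+s_k[(\gamma\psi_k-\phi_k)\cdot v_{k-1}+u_k]=p_{k-1}\cdot v_{k-1}+s_ku_k$. Sum over $k$. ∎

### Lemma B

#### B.1 Contracting rounds bound the stakes

*Assume $(H_{r-1})$. There is a constant $D\ge1$ such that*

$$\|T_w\|\le D,\qquad\sigma(w,q_0)\le D|q_0|^{1/2}\tag{6}$$

*for all words of rank less than $r$ and all rounds of rank $r$. If also $(K_S)$ holds for every flat of dimension $r$, then $(H_r)$ holds.*

Inductions of this kind appear in Meshulam (1996) and Vladimirov, Elsner and Beyn (2000).

**Proof**

For a word of rank less than $r$, $\sum|\phi_k\cdot q_{k-1}|\le\sigma(w,q_0)^2\le C^2|q_0|$. Since $|q_k-q_{k-1}|\le3\kappa B|\phi_k\cdot q_{k-1}|$, it follows that $\|T_w\|\le1+3\kappa BC^2$. A round of rank $r$ is such a word followed by one move. This gives (6).

Under $(K_S)$, an $S$-word made of $j$ rounds and a remainder satisfies

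$$\|T_w^S\|\le D^L2^{-\lfloor j/L\rfloor}.\tag{7}$$

So the round or remainder that follows the first $j$ rounds of any $S$-word contributes at most $D(D^L2^{-\lfloor j/L\rfloor}|q_0|)^{1/2}$ to $\sigma$. Sum over $j$, and take the maximum over the flats. ∎

#### B.2 Rounds contract at discount zero

*At $\gamma=0$, $(H_d)$ holds, and there is a $\nu<1$ with $\|T_w^S\|\le\nu$ for every flat $S$ and every round $w$ for $S$.*

The matrices here are relaxed orthogonal projections, for which the summability of powers of the displacements is due to Güntürk and Thao (2019). We include a proof for completeness.

**Proof**

Assume $(H_{r-1})$. Let $w$ be a round for a flat $S$ of dimension $r$, and let $q_0\in S$ be a unit vector. All the $q_k$ lie in $S$. Put $\delta=\max_k|\phi_k\cdot q_{k-1}|$.

By (6), $\sum|\phi_k\cdot q_{k-1}|\le D\delta^{1/2}$. Hence $|q_k-q_0|\le\kappa BD\delta^{1/2}$, and $|\phi_k\cdot q_0|\le\delta+D\delta^{1/2}$ for every $k$. The $\phi_k$ span $S$ and come from a finite set, so $\max_k|\phi_k\cdot q_0|$ has a positive lower bound independent of $w$ and $q_0$. Therefore $\delta\ge\delta_0$ for a constant $\delta_0>0$.

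Since $\kappa|\phi_k|^2\le1$, we have $|q_k|^2\le|q_{k-1}|^2-\kappa(\phi_k\cdot q_{k-1})^2$. Thus $|q_n|^2\le1-\kappa\delta_0^2$. This gives the contraction, and hence $(K_S)$. Now B.1 gives $(H_r)$, completing the induction. ∎

#### B.3 Rounds contract below any stable discount

*If $\gamma'$ is stable and $0\le\gamma<\gamma'$, then $(H_d)$ and all the properties $(K_S)$ hold at $\gamma$.*

**Proof**

Write $\rho$ for the spectral radius. We use the theorem of Berger and Wang (1992): for a bounded set $\mathcal M$ of square matrices,

$$\lim_{j\to\infty}\ \sup_{Y_i\in\mathcal M}\|Y_1\cdots Y_j\|^{1/j}=\limsup_{j\to\infty}\ \sup_{Y_i\in\mathcal M}\rho(Y_1\cdots Y_j)^{1/j}.$$

By B.1 and induction, it is enough to assume $(H_{r-1})$ at $\gamma$ and prove $(K_S)$ for a flat $S$ of dimension $r$. All operators below act on $S$.

*A seminorm.* We adapt the trace argument used to bound irreducible matrix semigroups (see Radjavi & Rosenthal, 2000). Let $\mathcal W$ be the semigroup of all $T_w^S(\gamma')$, including $I$, and let $\mathcal L$ be its linear span, which is an algebra. Stability gives $|\operatorname{tr}W|\le r$ for $W\in\mathcal W$. So

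$$N(X)=\sup_{W\in\mathcal W}|\operatorname{tr}(WX)|$$

is a finite seminorm on $\mathcal L$, and $N(WX)\le N(X)$ for $W\in\mathcal W$.

For $Y\in\mathcal L$, let $\|Y\|_*$ be the least $c$ such that $N(YX)\le cN(X)$ for all $X\in\mathcal L$. Expanding $Y$ in a basis chosen from $\mathcal W$ shows that $\|Y\|_*\le A\|Y\|$ for a constant $A$. Thus $\|\cdot\|_*$ is a submultiplicative seminorm, and it is at most 1 on $\mathcal W$. Since $|\operatorname{tr}Y^j|\le\|Y\|_*^jN(I)$ and $\rho(Y)=\limsup_j|\operatorname{tr}Y^j|^{1/j}$, we also have $\rho(Y)\le\|Y\|_*$.

Because $(\phi,0)\in E$, the operators $T_e^S(0)$ belong to $\mathcal W$. With $\lambda=\gamma/\gamma'<1$,

$$T_e^S(\gamma)=(1-\lambda)T_e^S(0)+\lambda T_e^S(\gamma').\tag{8}$$

So $T_e^S(\gamma)\in\mathcal L$ and $\|T_e^S(\gamma)\|_*\le1$.

*The moves that matter.* Choose $L$ with $A\nu^L\le1/4$. Let $w=(e_1,\dots,e_n)$ consist of $L$ rounds, and put

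$$U_k=T_{e_k}^S(0)\cdots T_{e_1}^S(0),\qquad t_k=|U_{k-1}^{\mathsf T}\phi_k|.$$

By B.2, $\|U_n\|_*\le1/4$. Applying $(H_d)$ at discount 0 to an orthonormal basis of $S$ gives $\sum t_k^{1/2}\le C_0$, with $C_0$ independent of $w$. Choose $\eta>0$ with $2\kappa BAC_0\eta^{1/2}\le1/4$, and let $J=\{k:t_k>\eta\}$. Then

$$|J|\le\ell:=C_0\eta^{-1/2},\qquad\sum_{k\notin J}t_k\le C_0\eta^{1/2}.$$

Let $Z_k=T_{e_k}^S(0)$ for $k\in J$, let $Z_k=T_{e_k}^S(\gamma)$ otherwise, and put $Z=Z_n\cdots Z_1$. Then

$$Z-U_n=\sum_{k\notin J}Z_n\cdots Z_{k+1}\,\big(T_{e_k}^S(\gamma)-T_{e_k}^S(0)\big)U_{k-1}.\tag{9}$$

The operator $(T_{e_k}^S(\gamma)-T_{e_k}^S(0))U_{k-1}=\kappa\gamma(\Pi_S\psi_k)\phi_k^{\mathsf T}U_{k-1}$ lies in $\mathcal L$ and has norm at most $2\kappa Bt_k$. Each $Z_i$ has seminorm at most 1. Hence $\|Z-U_n\|_*\le1/4$, and $\|Z\|_*\le1/2$.

*Contraction.* In $T_w^S(\gamma)$, expand the factors with indices in $J$ by (8). The result is a convex combination of products of seminorm at most 1. In it, $Z$ has weight at least $(1-\lambda)^\ell$. Therefore

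$$\|T_w^S(\gamma)\|_*\le\tau:=1-\tfrac12(1-\lambda)^\ell<1.$$

Let $\mathcal M$ be the set of all $T_w^S(\gamma)$ with $w$ consisting of $L$ rounds. It is bounded, by (6), and any product of $j$ of its members has spectral radius at most $\tau^j$. By the Berger–Wang theorem, there is a $j$ for which all these products have norm at most $1/2$. This is $(K_S)$, with $jL$ rounds. ∎

#### B.4 A norm pays for the stakes

*If $(H_d)$ holds at $\gamma$, there is a norm $h$ such that, for all $p$, $\phi\in F$, $\psi\in\Psi(\phi)$ and $0\le\alpha\le\kappa$,*

$$h\big(p+\alpha(\phi\cdot p)(\gamma\psi-\phi)\big)+\alpha|\phi\cdot p|\le h(p).\tag{10}$$

*For $\gamma<2$, $(H_d)$ holds if and only if $\gamma<\gamma_c$. Furthermore $\gamma_c>0$, and the stable values form the interval $[0,\gamma_c]$.*

**Proof**

Define $h(q_0)=\sup_w\kappa\sum_k|\phi_k\cdot q_{k-1}|$. This is a supremum of seminorms, and is finite by $(H_d)$. It is a norm because $F$ spans. Considering the words that begin with $e=(\phi,\psi)$ gives

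$$h(T_ep)+\kappa|\phi\cdot p|\le h(p).\tag{11}$$

The argument of $h$ on the left of (10) is a convex combination of $p$, with weight $1-\alpha/\kappa$, and of vectors $T_ep$ for moves whose first member is $\phi$. So (10) follows.

Next, $T_e(\gamma')p-T_e(\gamma)p=\kappa(\gamma'-\gamma)(\phi\cdot p)\psi$. By (11), no $T_e(\gamma')$ increases $h$ if $|\gamma'-\gamma|\max_{(\phi,\psi)\in E}h(\psi)\le1$. All such $\gamma'\in[0,2]$ are therefore stable, and so $\gamma<\gamma_c$ if $\gamma<2$. Conversely, $\gamma<\gamma_c$ implies $(H_d)$ by B.3.

Taking $\gamma=0$ and using B.2 gives $\gamma_c>0$. We have also shown that every $\gamma<\gamma_c$ is stable. So is $\gamma_c$, because the spectral radius of each product is continuous in $\gamma$. ∎

#### B.5 The replay dies away

*Let $\gamma\le1$ and $\gamma<\gamma_c$. Suppose that (2) holds, and that $\alpha_k\le\kappa$ for $k>m$. Then (4) holds for any choice of the $\psi_k\in\Psi(\phi_k)$, with $\omega_{m,n}=\sup_{|p|=1}|p_m|$.*

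**Proof**

By (10), $h(p_{k-1})+|s_k|\le h(p_k)$. This is trivial if $\phi_k=0$. Summing gives both bounds by $C_1$, since $h$ is equivalent to the Euclidean norm.

Let $F_\infty$ consist of the nonzero vectors of the spanning set in (2). Cut the levels above $m$ into consecutive finite blocks, in each of which every $\phi\in F_\infty$ receives total learning rate at least 1. If $j$ blocks lie in $(m,n]$, then one of them, say $(l,l']$, has $\sum|s_k|\le C_1/j$.

Throughout that block, $|p_k-p_l|\le2BC_1/j$. Also, each $\phi\in F_\infty$ has $|\phi\cdot p_k|\le C_1/j$ at some level of the block. Hence $|\phi\cdot p_l|\le(1+2B^2)C_1/j$ for all $\phi\in F_\infty$. These vectors span, so $h(p_m)\le h(p_l)=O(1/j)$, uniformly over unit vectors $p$. Finally, $j\to\infty$ with $n$. ∎

### Proof of Theorem 2

*The process.* There is one action, and all rewards are zero. Take an absorbing state with feature 0, and one state for each move $e=(\phi,\psi)$, with feature $\phi$. State $e$ leads to a state with feature $\psi$. This is the absorbing state if $\psi=0$, and the state $(\psi,0)$ if $\psi\in F$. Otherwise it is an extra state, which leads to the absorbing state and is never tried. The problem conforms to $E$, and a complete pattern needs no extra states.

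An episode at $e$ multiplies $\theta$ by $I+\alpha A_e$, where $A_e=\phi(\gamma\psi-\phi)^{\mathsf T}$. We have $A_e^2=\mu A_e$, with $\mu=\phi\cdot(\gamma\psi-\phi)$ and $|\kappa\mu|\le1/2$. So $T_e^{\mathsf T}=I+\kappa A_e$ is invertible. It equals $(I+\alpha A_e)^j$ for

$$\alpha=\big((1+\kappa\mu)^{1/j}-1\big)/\mu,$$

read as $\kappa/j$ when $\mu=0$. This $\alpha$ is positive, and $j\alpha$ has a finite positive limit as $j\to\infty$.

Any infinite sequence of matrices $T_e^{\mathsf T}$ can thus be realized by episodes, using $j=k^2+j_0$ episodes for its $k$th term. For large $j_0$ the rates are below 1. They are square-summable, and every move that occurs infinitely often receives an infinite total rate. Episodes at the absorbing state have no effect, and can be inserted with rates $1/2,1/3,\dots$.

*Unbounded products.* Suppose that the $T_w$ are unbounded, as they are whenever $\gamma>\gamma_c$. Let $R$ be a product of all the $T_e^{\mathsf T}$. By invertibility, we can successively choose products $W_1,W_2,\dots$ of the $T_e^{\mathsf T}$ with $\|W_jR\cdots W_1R\|\ge j$. Every move occurs infinitely often in this sequence. The $\theta_0$ with bounded orbits form a subspace, which is proper because the matrices are unbounded. Since $F$ spans, unbounded weights give unbounded values.

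*Bounded products.* Suppose instead that $\|T_w\|\le D$ for all $w$. By B.4, $(H_d)$ fails, so by B.1 some $(K_S)$ fails. For every $L$ there are then a word of $L$ rounds and a unit vector $q_0$ with $|\Pi_ST_wq_0|>1/2$.

The $L+1$ vectors at the boundaries of these rounds have length at most $D$, and their projections on $S$ have length at least $1/(2D)$. The least distance between two of them tends to zero as $L\to\infty$. Passing to a subsequence gives a vector $q$ with $\Pi_Sq\ne0$, and $S$-words $w_j$, each spanning $S$, such that $T_{w_j}q-q\to0$.

Choose $\chi_1,\dots,\chi_{d-\dim S}\in F$ which, together with $S$, span $\mathbb R^d$. The map $z\mapsto(\chi_i\cdot z)_i$ is a bijection from $S^\perp$ to $\mathbb R^{d-\dim S}$. Adding a vector of $S^\perp$ to $q$ changes neither $\Pi_Sq$ nor $T_{w_j}q-q$, so we may assume that $\chi_i\cdot q=0$ for all $i$. The moves $(\chi_i,0)$ then fix $q$. Put them at the start of each $w_j$, which now has rank $d$, and pass to a subsequence with

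$$\sum_j|T_{w_j}q-q|\le|q|/(2D).$$

Telescoping gives $|T_{w_1}\cdots T_{w_j}q-q|\le|q|/2$ for all $j$. Start from $\theta_0=q$, and realize $T_{w_1}^{\mathsf T},T_{w_2}^{\mathsf T},\dots$ in turn. Condition (2) holds, because $E$ is finite and every $w_j$ has rank $d$. After $j$ words,

$$q\cdot\theta=q\cdot T_{w_1}\cdots T_{w_j}q\ge|q|^2/2.$$

So $Q_n$ does not tend to zero. ∎

### Proof of Theorem 3

By B.4, $\gamma_c\ge1$ exactly when 1 is stable. We work with the transposed matrices $M_{\phi\psi}=I+\kappa\phi(\psi-\phi)^{\mathsf T}$.

*Sufficiency.* In case (a), $M_{\phi\psi}$ replaces $\phi\cdot\theta$ by a convex combination of $\phi\cdot\theta$ and $\psi\cdot\theta$, and leaves the values of features orthogonal to $\phi$ unchanged. So it does not increase $\max_{\chi\in F}|\chi\cdot\theta|$.

In case (b), write $\theta=\sum_\phi v_\phi\phi/\delta_\phi$, so that $\phi\cdot\theta=v_\phi+c\sum_\psi v_\psi/\delta_\psi$. The matrices $M_{\phi\psi}$, for $\psi\in F$, and $M_{\phi0}$ change only the coefficient $v_\phi$, respectively to

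$$(1-\kappa\delta_\phi)v_\phi+\kappa\delta_\phi v_\psi\qquad\text{and}\qquad(1-\kappa|\phi|^2)v_\phi-\kappa c\sum_{\psi\ne\phi}\frac{\delta_\phi}{\delta_\psi}v_\psi.\tag{12}$$

Here $0<\kappa\delta_\phi\le1/2$. Neither change increases $\max|v_\chi|$, provided that $|c|\sum_{\psi\ne\phi}\delta_\phi/\delta_\psi\le|\phi|^2$. For $c\ge0$ this is the hypothesis. For $c<0$ it is equivalent to $1+ct\ge0$, where $t=\sum_\psi1/\delta_\psi$, and that holds because $|\sum_\psi\psi/\delta_\psi|^2=t+ct^2$. In both cases (a) and (b) the products are bounded, so 1 is stable.

*Necessity.* Suppose that 1 is stable. The span of the products contains $M_{\phi\psi}-M_{\phi0}=\kappa\phi\psi^{\mathsf T}$ for all $\phi,\psi\in F$, and so contains every matrix. Products $W$ have bounded traces, so $\operatorname{tr}(WX)$ is bounded for each matrix $X$. The products are therefore bounded, and no $M_{\phi\psi}$ increases the norm $N(\theta)=\sup_W|W\theta|$.

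For $\psi\ne\phi$, boundedness of the powers of $M_{\phi\psi}$ forces $\phi\cdot(\phi-\psi)>0$. These powers then tend to

$$\bar M_{\phi\psi}=I+\frac{\phi(\psi-\phi)^{\mathsf T}}{\phi\cdot(\phi-\psi)}.$$

This matrix moves $\theta$ along $\phi$ until $\phi\cdot\theta=\psi\cdot\theta$, and it too does not increase $N$.

*Three independent features have equal pairwise inner products.* If not, label them so that $g=(\phi_1-\phi_2)\cdot\phi_3>0$. Write $M_{ij}$ for $M_{\phi_i\phi_j}$ and $M_{i0}$ for $M_{\phi_i0}$. Let $S$ be their span, and take $u\in S$ with $\phi_i\cdot u=1$ for $i=1,2,3$. By the supporting hyperplane theorem, the set

$$\mathcal P=\{p\in S:\ p\cdot u=N(u),\ \ p\cdot\theta\le N(\theta)\text{ for all }\theta\in S\}$$

is nonempty. For distinct $i,j\in\{1,2,3\}$, the matrices $M_{ij}$ and $\bar M_{ij}$ fix $u$, and they and their transposes preserve $S$. Their transposes therefore preserve $\mathcal P$.

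Since $M_{10}u=u-\kappa\phi_1$, every $p\in\mathcal P$ has $p\cdot\phi_1\ge0$. Since

$$M_{12}M_{30}u=u-\kappa\phi_3+\kappa^2g\phi_1,$$

any $p\in\mathcal P$ with $p\cdot\phi_3=0$ also has $p\cdot\phi_1=0$. There is at most one such $p$, because $p\cdot u=N(u)>0$. But $\bar M_{31}\phi_3=0$, so $\bar M_{31}^{\mathsf T}$ maps every member of $\mathcal P$ to such a vector. Call it $p^*$. It is nonzero, so $p^*\cdot\phi_2\ne0$.

Both $p^*$ and $M_{21}^{\mathsf T}p^*=p^*+\kappa(\phi_2\cdot p^*)(\phi_1-\phi_2)$ lie in $\mathcal P$. Hence $\phi_1-\phi_2$ is in the kernel of $\bar M_{31}^{\mathsf T}$. That kernel is spanned by $\phi_1-\phi_3$, which contradicts independence.

*All nonparallel pairs have the same inner product.* Suppose that neither $\psi$ nor $\chi$ is parallel to $\phi$. If the three are independent, then $\phi\cdot\psi=\phi\cdot\chi$. Otherwise they span a plane. Since $d\ge3$, some $\chi'\in F$ lies outside it, and then $\phi\cdot\psi=\phi\cdot\chi'=\phi\cdot\chi$. So each feature has a single inner product with all features not parallel to it. Any two features are either nonparallel or both nonparallel to a third, so this value is a constant $c$.

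*Conclusion.* Suppose that $F$ contains $\phi$ and $\psi=\lambda\phi$ with $\lambda\ne1$. Take $\chi\in F$ not parallel to them. Then $c=\lambda c$, so $c=0$, and

$$\bar M_{\phi0}\bar M_{\chi\psi}\bar M_{\phi\chi}\,\chi=\lambda\chi.$$

Thus $|\lambda|\le1$. Exchanging $\phi$ and $\psi$ gives $|\lambda|\ge1$, so $\lambda=-1$. This is case (a).

If there are no parallel pairs, then $\delta_\phi=\phi\cdot(\phi-\psi)>0$. The inequality in (b) is trivial for $c\le0$. For $c>0$, take $\theta$ with all $v_\psi=1$, which is nonzero since $|\theta|^2=t+ct^2$. By (12), $\bar M_{\phi0}$ changes $v_\phi$ to $-f$, where $f=c|\phi|^{-2}\sum_{\psi\ne\phi}\delta_\phi/\delta_\psi$. The matrices $\bar M_{\psi\phi}$ then copy this value to every other coefficient. The result is $-f\theta$, so $f\le1$. This is case (b). ∎

### Proof of Theorem 4

For rational $\gamma\in(0,2)$, we give one procedure that halts exactly when $\gamma>\gamma_c$, and another that halts exactly when $\gamma<\gamma_c$. Interleaving these over all rationals brackets $\gamma_c\in[0,2]$ as closely as desired.

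The first enumerates words until it finds one with $|\operatorname{tr}T_w|>d$. Such a word exists exactly when $\gamma$ is not stable, since $\rho(Y)=\limsup_j|\operatorname{tr}Y^j|^{1/j}$.

The second tries to establish $(H_1),\dots,(H_d)$ in turn, with explicit constants. Given a constant for $(H_{r-1})$, the proof of B.1 supplies $D$ explicitly. It remains to certify an $L$ in $(K_S)$ for each flat of dimension $r$.

Let $w$ consist of $L$ rounds for $S$, and put $t_k=|(T_{e_{k-1}}^S\cdots T_{e_1}^S)^{\mathsf T}\phi_k|$. By (6), $\sum t_k^{1/2}\le\Gamma:=dLD^L$. Keep $r$ moves from each round whose features span $S$, keep every move with $t_k>\eta$, and delete the rest. The resulting word $w'$ has at least $L$ rounds, and at most $rL+\Gamma\eta^{-1/2}$ moves.

Any subsequence of a round is a round or has smaller rank, so every subsequence of $w$ has a product of norm at most $D^L$. Telescoping as in (9) gives

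$$\|T_w^S-T_{w'}^S\|\le3\kappa BD^L\Gamma\eta^{1/2}.$$

Choose a rational $\eta>0$ that makes this at most $1/4$. Then $(K_S)$ holds with this $L$ if $\|T_{w'}^S\|<1/4$ for each of the finitely many $S$-words with at least $L$ rounds and at most $rL+\Gamma\eta^{-1/2}$ moves. This test can be carried out exactly for rational data. Try it for $L=1,2,\dots$.

If $\gamma<\gamma_c$, the test eventually succeeds for every flat, by B.3 and (7). Conversely, if the whole procedure halts, then $(H_d)$ holds, and so $\gamma<\gamma_c$ by B.4. ∎
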